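\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\Rnp}{\mathbb{R}^{n\times p}}
\newcommand{\St}{\mathrm{St}(p,n)}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\T}{^{\top}}
\newcommand{\norm}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\dt}{\frac{\mathrm{d}}{\mathrm{d}t}}

\title{A short convergence proof for the landing flow\\ on the Stiefel manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Gao, Vary, Ablin, and Absil that the landing flow, started at any matrix of full rank, converges to the set of critical points of the objective on the Stiefel manifold. The proof rests on the fact that the inverse of the Gram matrix moves to the identity along a line segment, at an exact exponential rate. This yields global existence, preservation of the rank, and feasibility in the limit all at once, and one integration then yields criticality. No Riemannian metric, eigenvalue dynamics, penalty function, or invariance principle is needed. The same estimate also proves their theorem on asymptotic stability.
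\end{abstract}

\section{Introduction}

Let $p\le n$ and let $f:\Rnp\to\mathbb{R}$ be continuously differentiable. We are concerned with the problem
\begin{equation}\label{eq:problem}
  \min_{X\in\St} f(X),\qquad \St:=\{X\in\Rnp: X\T X=I_p\},
\end{equation}
whose feasible set is the \emph{Stiefel manifold}. The \emph{landing flow} is a continuous-time method for~\eqref{eq:problem} that enforces the constraint only in the limit. It is due to \citet{AP22}, who focused on $n=p$. For general $p\le n$, \citet[Theorem~7]{GVAA22} showed that it converges to the set of critical points from every initial matrix of full rank.

Their proof has four parts. Global existence comes from the monotonicity of $\norm{X\T X-I_p}$. Feasibility in the limit comes from diagonalizing the equation for $X\T X$ and solving for the eigenvalues. A compactness argument shows that $f$ decreases uniformly at points close to the manifold and outside a neighborhood of the critical set. Finally, the trajectory is shown to approach that neighborhood. The last part leaves implicit the case of a trajectory that enters and leaves infinitely often, which needs care since $f$ may increase inside the neighborhood.

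Other analyses work near the manifold. In the square case, \citet[\S3.1, \S3.3]{AP22} derive exponential decay of the infeasibility from a nonlinear differential inequality, and they bound the smallest gradient norm attained on $[0,T]$. The shortest argument for all limit points that we know of is that of \citet[Theorem~2]{STMM23}, for a closely related flow with a general constraint $h=0$. It combines Gr\"onwall's lemma, the nonsmooth penalty function $f+M\|h\|$ with $M$ large, and LaSalle's invariance principle. It takes place in a tube $\|h\|\le r$ on which the constraint is regular. For $h(X)=X\T X-I_p$ this requires $r<1$, so a general initial point calls for a separate proof that the tube is reached. \citet{AVGA23} analyze the discretized flow, also in a tube, with a smooth merit function of augmented Lagrangian type.

In this paper, we write the constraint as $I_p-(X\T X)^{-1}=0$. Along the landing flow, this residual is exactly its initial value times a decaying exponential, however far from the manifold the flow starts. That identity replaces both the global argument for reaching the tube and the estimates inside it, and the theorem follows by integrating the derivative of $f$.

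The individual tools are known. Inversion is the classical way to linearize a Bernoulli equation, and our identity is a matrix form of the eigenvalue formula in \citet[Proposition~6]{GVAA22}; see \citet{YHM94} for explicit solutions of the related Oja flow. Flows designed to make a constraint decay exactly exponentially appear in \citet{Yam80} and \citet{FAD20}, and \citet{GF26} connect them to landing methods through the choice of a metric. Treating the normal term as an integrable error in the derivative of $f$ follows \citet{AP22}. The last step is the Lipschitz case of Barb\u{a}lat's lemma, which we prove directly, in the spirit of \citet{FW16}. Our contribution is the short global proof that results from organizing these tools around the inverse Gram matrix.

We fix the notation in~\S\ref{sec:notation} and recall the landing flow in~\S\ref{sec:landing}. Convergence and stability are proved in~\S\ref{sec:convergence}, and \S\ref{sec:conclusion} concludes.

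\section{Notation}\label{sec:notation}

We write $\langle X,Y\rangle=\operatorname{tr}(X\T Y)$ and $\norm{X}=\langle X,X\rangle^{1/2}$. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. The matrices of rank $p$ form an open subset $\Rnp_*$ of $\Rnp$. It is the union of the compact sets
\[
  \cK_c:=\{X\in\Rnp: c^{-1}I_p\preceq X\T X\preceq cI_p\},\qquad c\ge1.
\]
Note that a positive-definite matrix lies between $c^{-1}I_p$ and $cI_p$ if and only if its inverse does.

\section{Landing flow and critical points}\label{sec:landing}

Fix any $\lambda>0$. The \emph{landing system} is
\begin{equation}\label{eq:flow}
  \dot X=-\Lambda(X),\qquad \Lambda(X):=\psi(X)X+\lambda X(X\T X-I_p),
\end{equation}
where $\psi(X):=\nabla f(X)X\T-X\nabla f(X)\T$. Since $\frac12\psi(X)$ is the skew-symmetric part of $\nabla f(X)X\T$, every $X\in\Rnp$ satisfies
\begin{equation}\label{eq:descent}
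  \langle\nabla f(X),\psi(X)X\rangle
  =\langle\nabla f(X)X\T,\psi(X)\rangle
  =\tfrac12\norm{\psi(X)}^2 .
\end{equation}

A point $X\in\St$ is \emph{critical} if $\nabla f(X)$ is orthogonal to the tangent space $\{\xi: X\T\xi+\xi\T X=0\}$. The set of critical points has the standard description
\begin{equation}\label{eq:critical}
  \cC=\{X\in\St:\psi(X)=0\}.
\end{equation}
Indeed, $\psi(X)X$ is tangent, so $\psi$ vanishes at critical points by~\eqref{eq:descent}. Conversely, if $X\in\St$ and $\psi(X)X=0$, then $\nabla f(X)=XS$ with $S=\nabla f(X)\T X$. Multiplying by $X\T$ gives $S\T=S$, and hence $\langle\nabla f(X),\xi\rangle=\langle S,X\T\xi\rangle=0$ for every tangent $\xi$.

\section{Convergence of the landing flow}\label{sec:convergence}

\emph{Standing assumption:} as in \citet{GVAA22}, the gradient of $f$ is locally Lipschitz.

The field $\Lambda$ is then locally Lipschitz as well. We use only one result on differential equations: a locally Lipschitz field on an open set has a unique maximal forward solution from each point, and this solution is defined for all $t\ge0$ if it stays in a compact subset of the open set \citep[Theorems~3.1 and~3.3]{Kha02}. The solution of~\eqref{eq:flow} from $X_0$ is written $X(t)$ or $\varphi_t(X_0)$.

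\subsection{Convergence of \texorpdfstring{$(X\T X)^{-1}$ to $I_p$}{the inverse Gram matrix}}

We measure infeasibility by
\[
  E(X):=I_p-(X\T X)^{-1},
\]
which is smooth on $\Rnp_*$ and vanishes exactly on $\St$.

\begin{prop}[Existence and exact decay]\label{prop:decay}
Let $X_0\in\cK_c$. Then $X(t)$ exists and lies in $\cK_c$ for all $t\ge0$, and
\begin{equation}\label{eq:decay}
  E(X(t))=e^{-2\lambda t}E(X_0).
\end{equation}
\end{prop}

\begin{proof}
Take the maximal solution in the open set $\Rnp_*$ and put $\chi=X\T X$. As $\psi$ is skew-symmetric, \eqref{eq:flow} gives $\dot\chi=-2\lambda(\chi^2-\chi)$, so that
\[
  \dt E(X)=\chi^{-1}\dot\chi\,\chi^{-1}=-2\lambda E(X).
\]
Thus~\eqref{eq:decay} holds on the interval of existence. It says that $\chi(t)^{-1}$ is a convex combination of $\chi(0)^{-1}$ and $I_p$, both of which lie between $c^{-1}I_p$ and $cI_p$. The solution therefore stays in the compact set $\cK_c\subset\Rnp_*$, and so it exists for all $t\ge0$.
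\end{proof}

\subsection{Convergence to the critical set}

An \emph{$\omega$-limit point} of a solution is a limit of $X(t_k)$ for some sequence $t_k\to\infty$. The following is Theorem~7 of \citet{GVAA22}.

\begin{thm}[Global convergence]\label{thm:main}
Let $X_0\in\Rnp_*$. Every $\omega$-limit point of $\varphi_t(X_0)$ lies in $\cC$, and the distance from $\varphi_t(X_0)$ to $\cC$ tends to zero as $t\to\infty$.
\end{thm}

\begin{proof}
Choose $c$ with $X_0\in\cK_c$, and put
\[
  u(t):=\tfrac12\norm{\psi(X(t))}^2,\qquad
  M_c:=\tfrac12\max_{X\in\cK_c}\norm{X\T XX\T\nabla f(X)} .
\]
Since $X(X\T X-I_p)=XX\T X\,E(X)$, equations~\eqref{eq:descent} and~\eqref{eq:decay} give
\[
  \dt f(X)=-u-\lambda e^{-2\lambda t}\bigl\langle X\T XX\T\nabla f(X),\,E(X_0)\bigr\rangle .
\]
The solution stays in $\cK_c$, so integration yields
\begin{equation}\label{eq:energy}
  f(X(t))+\int_0^t u(s)\,\mathrm{d}s\;\le\; f(X_0)+M_c\norm{E(X_0)}
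  \qquad\text{for all }t\ge0.
\end{equation}
As $f$ is bounded on $\cK_c$, the nonnegative function $u$ is integrable on $[0,\infty)$. It also has a Lipschitz constant $L>0$, because $\Lambda$ is bounded and $\norm{\psi}^2$ is Lipschitz on the compact set $\cK_c$. Integrating $u(t+s)\ge u(t)-Ls$ over $0\le s\le u(t)/L$, we obtain
\[
  \frac{u(t)^2}{2L}\le\int_t^\infty u(s)\,\mathrm{d}s\longrightarrow0
  \qquad\text{as }t\to\infty.
\]
Hence $\psi(X(t))\to0$, while $E(X(t))\to0$ by~\eqref{eq:decay}. Both maps are continuous on $\cK_c$, so every $\omega$-limit point lies in $\cC$ by~\eqref{eq:critical}. The claim on the distance follows since $\cK_c$ is compact.
\end{proof}

The choice of $E$ is what keeps the argument short. The usual measure $\mathcal{N}(X)=\frac14\norm{X\T X-I_p}^2$ has derivative $-\lambda\norm{X(X\T X-I_p)}^2$ along the flow. To turn this into a decay rate, one must first bound the smallest singular value of $X$ from below, which is the role of the tube. For $E$, the rate comes first and the bound is a consequence.

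\subsection{Stability of the local minima}

An equilibrium $X^*$ is \emph{stable} if, for each $\epsilon>0$, all solutions that start close enough to $X^*$ remain at distance less than $\epsilon$ from it. It is \emph{asymptotically stable} if, in addition, all solutions that start close enough converge to it. \citet[Theorem~8]{GVAA22} deduce the next result from a stability theorem for gradient systems and the theory of semidefinite Lyapunov functions. Here it follows from~\eqref{eq:decay} and~\eqref{eq:energy}.

\begin{thm}[Asymptotic stability]\label{thm:stability}
Let $X^*$ be a local minimizer of $f$ on $\St$ that is an isolated point of $\cC$. Then $X^*$ is an asymptotically stable equilibrium of~\eqref{eq:flow}.
\end{thm}

\begin{proof}
By~\eqref{eq:critical}, $\Lambda(X^*)=0$. Let $B$ be the closed ball of radius $2\epsilon$ about $X^*$. For every sufficiently small $\epsilon>0$, we have $B\subset\cK_2$, $B\cap\cC=\{X^*\}$, and $f\ge f(X^*)$ on $B\cap\St$.

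Suppose that stability fails for such an $\epsilon$. Then there are $X_k\to X^*$ in $B$ and $t_k\ge0$ such that $Y_k:=\varphi_{t_k}(X_k)$ is at distance exactly $\epsilon$ from $X^*$. Along a subsequence, $Y_k$ converges to some $Y$. By~\eqref{eq:decay} and~\eqref{eq:energy},
\[
  \norm{E(Y_k)}\le\norm{E(X_k)}\to0,\qquad
  f(Y_k)\le f(X_k)+M_2\norm{E(X_k)}\to f(X^*).
\]
Thus $Y\in\St$ and $f(Y)\le f(X^*)$, so $Y$ minimizes $f$ on $B\cap\St$. Being interior to $B$, it is a critical point. This contradicts $B\cap\cC=\{X^*\}$, and therefore $X^*$ is stable.

In particular, a solution that starts close enough to $X^*$ stays in $B$. By Theorem~\ref{thm:main} its only $\omega$-limit point is $X^*$, so it converges to $X^*$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have proved the convergence and stability theorems of \citet{GVAA22} under their original hypotheses, for every $\lambda>0$. Both follow from the two identities~\eqref{eq:descent} and~\eqref{eq:decay}, and the convergence proof treats all initial points of full rank alike. The exact decay~\eqref{eq:decay} is a property of continuous time, so the argument does not replace the merit functions used for the discrete landing algorithm.

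\end{document}
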